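# Convergence of the iterative dual mode method without a barrier in the dual likelihood

Claude

*Autonomous unpublished manuscript*

The iterative dual mode (IDM) method of Sardy and Tseng (2004) computes a maximum a posteriori estimate by coordinate relaxation on a dual problem. Its convergence theorem requires the conjugate of the negative log-likelihood to be finite everywhere or to blow up at the boundary of its domain. We remove this requirement for negative log-likelihoods that are sums of strictly convex functions of linear predictors, with a full-rank design and a standard interiority condition. From any start at which the method is defined, the primal iterates converge to the estimate for every finite convex separable prior and every order of block updates that visits each coordinate infinitely often. Feasible hard constraints are also allowed when the block minima are attained. The proof bounds all future motion of the primal iterates by a multiple of the current residual. The multiple is not explicit, but it depends only on the design and neighborhood matrices. A three-dimensional example shows that strict convexity without the additive structure is insufficient.

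Key Words: Bregman projection; Convex programming; Dual coordinate relaxation; Fixed point; Markov random field; Maximum a posteriori.

## 1 Introduction

Smoothing with a Markov random field (MRF) prior estimates a signal or image by balancing fidelity to the data against the size of local differences. The maximum a posteriori (MAP) estimate solves

$$\min_{x\in\mathbb R^N}\ g(x)+h(Bx),\qquad h(v)=\sum_{k=1}^M h_k(v_k), \tag{1}$$

where $g$ is the negative log-likelihood, $B$ encodes the neighborhoods, and $h$ is the negative log-prior. For the Laplace prior $h(v)=\lambda\|v\|_1$, coordinate relaxation applied to (1) can stall. Sardy and Tseng (2004) therefore relax the coordinates of the dual problem

$$\min_{w\in\mathbb R^M}\ f(w)=g^*(-B'w)+h^*(w), \tag{2}$$

and recover $x^\nu=\nabla g^*(-B'w^\nu)$ from the dual iterates $w^\nu$. This is the IDM method.

Their Theorem 3 treats closed proper convex $g$, finite convex $h$, and single-coordinate updates in essentially cyclic order. It shows that every cluster point of $x^\nu$ solves (1) in two cases:

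1. $g$ is strictly convex and $g^*$ is finite everywhere;
2. $g^*$ is domainwise differentiable (see Appendix A) and $f$ is level-bounded.

In both cases, descent of $f$ keeps the iterates away from any boundary of the domain of $g^*$. Many likelihoods provide no such barrier. Sardy and Tseng meet two of them. For the generalized Pareto likelihood they point to a separate boundary condition of Tseng (2001). For spectral estimation with the log link they use a primal algorithm instead. Logistic and log-linear Poisson models have the same difficulty: $g^*$ is finite at the boundary, so a bounded dual objective does not prevent $x^\nu$ from escaping to infinity.

Assumptions of this kind are standard in the literature. Tseng and Bertsekas (1991) and Tseng (1993) assume a finite conjugate, and Luo and Tseng (1992) assume blow-up at the boundary. Arbitrary update orders are allowed by Bertsekas, Hosein, and Tseng (1987) for network problems with a finite conjugate. Kiwiel (1997) allows them for general linear constraints, assuming bounded level sets of the associated Bregman distance. Bauschke and Borwein (1997) require an open conjugate domain for Bregman projections in arbitrary order. The more recent rate results of Necoara and Fercoq (2019) and Wang and Pong (2023) concern strongly convex $g$. To our knowledge, no earlier theorem covers all strictly convex separable likelihoods with a general matrix $B$, even in cyclic order.

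This article proves such a theorem. Section 2 describes the method and two ways in which it can fail. Section 3 gives a stability bound that takes the place of the barrier. Section 4 deduces convergence and applies it to the likelihoods above, and Section 5 concludes. The proofs are in the appendices.

## 2 IDM revisited

Throughout, $g$ and the $h_k$ are closed proper convex functions, and $\Omega_g$ denotes the effective domain of $g$. We allow $h_k$ to take the value $+\infty$, so that (1) may contain hard constraints. Call $w$ *admissible* if $w\in\Omega_{h^*}$ and $-B'w\in\operatorname{int}\Omega_{g^*}$.

> **IDM method:** start from an admissible $w^0$. At step $\nu$, choose a nonempty block $I^\nu\subset\{1,\dots,M\}$ and let $w^{\nu+1}$ be any minimizer of $f(w)$ subject to $w_k=w_k^\nu$ for $k\notin I^\nu$.

By a *run* we mean an infinite sequence obtained in this way, so the block minima are understood to be attained. Attainment is automatic when $h$ is finite. If $g$ is strictly convex or $g^*$ is domainwise differentiable, then every iterate is admissible, $x^\nu=\nabla g^*(-B'w^\nu)$ is defined, and

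$$-B'w^{\nu}\in\partial g(x^{\nu}),\qquad w_k^{\nu+1}\in\partial h_k\big((Bx^{\nu+1})_k\big)\quad(k\in I^\nu). \tag{3}$$

These facts are checked in Appendix A.

> **Example:** Take three Poisson counts $(1,0,1)$, the identity link, and the penalty $|x_1-x_2|+|x_3-x_2|$. The middle likelihood term is linear on $[0,\infty)$. Up to a constant, the dual objective is $-\log(1+w_1)-\log(1+w_2)$, subject to $w_1+w_2\le1$ and $\|w\|_\infty\le1$. Starting from $(0,0)$, single-coordinate IDM moves to $(1,0)$ and stays there, although the solution is $(1/2,1/2)$.

Strict convexity therefore cannot simply be dropped. It is also insufficient on its own, as the following variant of the cycling phenomenon of Powell (1973) shows.

**Proposition 1:** There are a finite strictly convex function $g$ on $\mathbb R^3$, an invertible matrix $B$ and an admissible start with the following properties for $h=\|\cdot\|_1$. Problem (1) has a unique solution, and every step of cyclic single-coordinate IDM is uniquely defined. Nevertheless $\|x^\nu\|\to\infty$, and $w^\nu$ converges to a point that does not solve (2).

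Proof: See Appendix D.

The structure that excludes both failures is the one supplied by independent observations.

> **Assumption (L):** $g(x)=\sum_{i=1}^P g_i((Ax)_i)$, where each $g_i$ is closed, proper and strictly convex, $A$ has full column rank, and some $x$ has $(Ax)_i$ in the relative interior of $\Omega_{g_i}$ for every $i$.

For denoising, $A$ is the identity and (L) says only that $g$ is separable and strictly convex. It imposes no condition on differentiability, curvature or tails.

## 3 A stability bound free of the likelihood and the prior

Under (L), the relations (3) have two features. Each pair of primal and dual coordinates is monotonically related, and each update produces an orthogonality relation. These features alone force boundedness.

**Proposition 2:** For every finite family $\mathcal L$ of subspaces of $\mathbb R^d$ there is a constant $C$ with the following property. Suppose $u^0,\dots,u^m$ and $p^0,\dots,p^m$ in $\mathbb R^d$ satisfy:

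(i) $p_n^\mu<p_n^\nu$ implies $u_n^\mu<u_n^\nu$, for all $\mu,\nu$ and $n$;

(ii) for each $\nu\ge1$, some $L\in\mathcal L$ has $u^\nu-u^{\nu-1}\in L$ and $p^\nu\perp L$.

Then $\max_\nu\|p^\nu\|_\infty\le C\|p^0\|_\infty$.

Proof: See Appendices B and C.

To apply this to IDM, let $v_k^\nu$ be the value of $(Bx)_k$ just after the most recent update of coordinate $k$. Once every coordinate has been updated, $v^\nu$ is defined and $w^\nu\in\partial h(v^\nu)$. It is defined from the start if we are given $v^0$ with $w^0\in\partial h(v^0)$. The residual $v^\nu-Bx^\nu$ is observable, and $x^\nu$ solves (1) when it vanishes.

**Theorem 1 (IDM stability):** There is a constant $C$, depending only on $A$ and $B$, such that the following holds for every run under (L). If $v^\nu$ is defined, $\mu>\nu$ and $J=I^\nu\cup\dots\cup I^{\mu-1}$, then

$$\|x^\mu-x^\nu\|_\infty+\|v^\mu-v^\nu\|_\infty\le C\max_{k\in J}\big|v_k^\nu-(Bx^\nu)_k\big|. \tag{4}$$

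In particular $\{x^\nu\}$ is bounded, whether or not (1) is feasible, as soon as $v^\nu$ is defined for some $\nu$.

Proof: See Appendix C.

Note: If $h$ is minimized at zero and $w^0=0$ is admissible, we may take $v^0=0$. Then $x^0$ is the maximum likelihood estimate, and all iterates stay within $C\|Bx^0\|_\infty$ of it, whatever the smoothing parameter.

Several special cases have a history.

- Suppose $A$ is the identity, $B$ takes pairwise differences and the prior is Laplace. A single-coordinate update then moves two neighboring values toward each other, so boundedness is immediate. This argument does not extend to higher-order differences, general priors or regression.
- For a Gaussian likelihood and equality constraints, IDM projects orthogonally onto hyperplanes. Boundedness is then the theorem of Aharoni, Duchet, and Wajnryb (1984). Meshulam (1996) and Bauschke and Tung (2025) extend it within Euclidean geometry.
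- With one subspace and $p=Du$ for a positive diagonal matrix $D$, Proposition 2 is the uniform bound on scaled projections of Stewart (1989).
- With $u_n=\exp(p_n)$, the question is a discrete relative of persistence for the toric differential inclusions of Craciun (2015), which he approaches through piecewise linear separating surfaces. From that line of work we borrow the idea of comparing a trajectory with linear functions whose slopes imitate the current gradient. We claim no priority for the exponential case of Proposition 2.

The contribution of Proposition 2 is that one constant serves for all coordinatewise monotone relations.

## 4 Convergence without a dual barrier

We can now state the main result.

**Theorem 2 (IDM convergence):** Consider a run in which every coordinate belongs to infinitely many blocks $I^\nu$. Suppose that either

(a) Assumption (L) holds and the objective of (1) is finite somewhere, or

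(b) $g^*$ is domainwise differentiable and $h$ is finite.

Then (1) has a unique solution $\hat x$, and $x^\nu\to\hat x$. If $h$ is finite, then $\{w^\nu\}$ is bounded and all its cluster points solve (2). In case (a), whenever $v^\nu$ is defined,

$$\|x^\nu-\hat x\|_\infty\le C\,\|v^\nu-Bx^\nu\|_\infty , \tag{5}$$

with the constant of Theorem 1.

Proof: See Appendix C.

Case (b) contains both cases of Theorem 3 of Sardy and Tseng (2004). It allows blocks and arbitrary orders and needs no separate level-boundedness assumption. Its proof is a short argument of the usual free-steering kind. Case (a) is the substantial extension. It covers the following likelihood terms, none of which has a domainwise differentiable conjugate.

- For the generalized Pareto likelihood, $g_i(t)=t+\alpha\log(1+\beta_i e^{-t})$ with $\alpha>1$ and $\beta_i>0$. The conjugate is finite on the closed interval $[1-\alpha,1]$.
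- For spectral estimation with the log link, $g_i(t)=t+s_ie^{-t}$ with $s_i>0$. The conjugate $(1-u)\log\{(1-u)/s_i\}-(1-u)$ is finite at $u=1$.
- For Poisson counts with the log link, $g_i(t)=e^t-s_it$. The conjugate is finite on $[-s_i,\infty)$.
- For binomial counts with the logit link, $g_i(t)=m_i\log(1+e^t)-s_it$. The conjugate is finite on $[-s_i,m_i-s_i]$.

The start $w^0=0$ is admissible when the maximum likelihood estimate exists and $h$ is bounded below. More generally, for finite $h$ an admissible start exists whenever the MAP estimate does, since the optimality conditions of (1) provide one.

## 5 Conclusions

Under (L), IDM needs no barrier in the dual likelihood, and it needs no restriction on the update order beyond visiting each coordinate infinitely often. The examples of Section 2 show that neither strict convexity nor additivity can be omitted from (L).

The proof of Theorem 1 is by contradiction and gives no numerical value for $C$. An explicit value for common neighborhood matrices would turn (5) into a certified stopping rule. We make no claim here about convergence rates or about convergence of the whole dual sequence.

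## A Optimization concepts and basic facts

Theorem numbers in this appendix refer to Rockafellar (1970). A closed proper convex function is *essentially smooth* if it has at most one subgradient at every point. Its subdifferential is then nonempty exactly on the interior of its domain, where it reduces to the gradient (Thm. 26.1). The conjugate of a strictly convex function is essentially smooth (Thm. 26.3). So is a convex function that is *domainwise differentiable*, meaning that it is differentiable on an open domain and tends to infinity at the boundary.

Suppose $g^*$ is essentially smooth and $w^\nu$ is admissible. The sum and chain rules (Thms. 23.8 and 23.9) apply to the block subproblem. At a minimizer they give $x\in\partial g^*(-B'w^{\nu+1})$ with $(Bx)_k\in\partial h_k^*(w_k^{\nu+1})$ for $k\in I^\nu$. Hence $w^{\nu+1}$ is admissible and (3) holds.

If $h$ is finite and $\xi\in\Omega_g$, the Fenchel inequality gives

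$$f(w)\ge\|w\|_2-g(\xi)-\max_{\|e\|_2\le1}h(B\xi+e).$$

Thus $f$ has compact level sets, the block minima are attained, and every run is bounded.

Finally, let $w$ be admissible and $x=\nabla g^*(-B'w)$. Suppose $z$ differs from $w$ only in coordinates $k$ for which $w_k\in\partial h_k((Bx)_k)$. Then $h^*(z)-h^*(w)\ge x'B'(z-w)$ and $g^*(-B'w)=-x'B'w-g(x)$, so

$$f(z)-f(w)\ \ge\ g^*(-B'z)+g(x)+x'B'z\ \ge\ 0. \tag{6}$$

The middle expression vanishes only if $x\in\partial g^*(-B'z)$.

## B A fixed point lemma

Proposition 2 will be proved by passing to a limit of counterexamples. Their coordinates may vary on incomparable scales, so we work in an ordered field $\mathbb F$ containing $\mathbb R$. If $|\alpha|$ is bounded by a real number, write $\operatorname{st}\alpha=\sup\{t\in\mathbb R:t\le\alpha\}$. On such elements, $\operatorname{st}$ is real-linear and nondecreasing.

**Lemma:** Let $Q=[-1,1]^d\subset\mathbb R^d$. Suppose $\Psi:Q\to\mathbb F$ and $u:Q\to\mathbb F^d$ satisfy

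$$\Psi(z)\ge\Psi(r)+u(r)'(z-r)\qquad(r,z\in Q).$$

Let $U_n:[-1,1]\to\mathbb F$ be strictly increasing, and let $T:Q\to Q$ satisfy

$$U_n(t)\le u_n(r)\ \text{ if }t<T_n(r),\qquad U_n(t)\ge u_n(r)\ \text{ if }t>T_n(r).$$

Then $T$ has a fixed point.

No continuity is assumed. For $d=1$ the map $T$ is nondecreasing, and the statement follows from Tarski (1955).

**Proof:** *Step 1: a minimal set and its cells.* Call a nonempty compact set $K\subset Q$ *stable* if, for each $r\in K$, it contains the coordinate box $[r,T(r)]$ with opposite corners $r$ and $T(r)$. The cube is stable, and so is the intersection of a chain of stable sets. By Zorn's lemma there is a minimal stable set $K$.

If $K$ is a single point, that point is fixed. Suppose it is not. Coordinates that are constant on $K$ play no role, and we discard them.

For each remaining $n$, let $H_n$ be the smallest closed interval containing the $n$th projection of $K$. Let $O_n$ be the union, over $r\in K$, of the open intervals with endpoints $r_n$ and $T_n(r)$.

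The set $H_n\setminus O_n$ is finite. Otherwise its points accumulate at some $t\in H_n$, say from the left. For $r\in K$, the inequality $r_n\ge t$ then forces $T_n(r)\ge t$. This makes $K\cap\{r_n\ge t\}$ a smaller stable set, a contradiction. Accumulation from the right is symmetric.

Thus $O_n$ consists of finitely many open intervals whose closures cover $H_n$. We call them the *cells* of coordinate $n$. For such a cell $\gamma$, with midpoint $c_\gamma$, let $\pi_\gamma(r)$ be the point of its closure nearest to $r_n$, and put

$$V_\gamma(t)=U_n(t)-U_n(c_\gamma),\qquad \Psi_0(r)=\Psi(r)-\sum_n\ \sum_{\gamma\text{ cell of }n}U_n(c_\gamma)\,\pi_\gamma(r).$$

For $r\in K$, choose a cell $\gamma_n(r)$ whose closure contains $r_n$ and $T_n(r)$. Let $D(r)$ be the product of these closures, and set $e_n(r)=u_n(r)-U_n(c_{\gamma_n(r)})$. The hypotheses give

$$\Psi_0(z)\ge\Psi_0(r)+e(r)'(z-r)\qquad(z\in D(r)), \tag{7}$$

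and, for $t\in\gamma=\gamma_n(r)$,

$$V_\gamma(t)\le e_n(r)\ \text{ if }t<T_n(r),\qquad V_\gamma(t)\ge e_n(r)\ \text{ if }t>T_n(r). \tag{8}$$

Define $E(r)=\max_{z\in D(r)}e(r)'(z-r)$. It is a sum of nonnegative terms. The $n$th term is $|e_n(r)|$ times the distance from $r_n$ to the end of $\gamma_n(r)$ toward which $e_n(r)$ points.

*Step 2: a common scale.* Call $\alpha\in\mathbb F$ *moderate* if $|\alpha|\le k\{V_\gamma(t_2)-V_\gamma(t_1)\}$ for some positive integer $k$, some cell $\gamma$ and some $t_1<t_2$ in $\gamma$. The moderate elements form a real vector space that contains every $V_\gamma(t)$ with $t\in\gamma$.

Fix $z\in K$. If $r\in K$ and $T(r)$ lies in a sufficiently small neighborhood of $z$, then $z\in D(r)$, and each coordinate falls into one of two cases.

- The point $z_n$ lies in the open cell $\gamma_n(r)$. By (8), $|e_n(r)|$ has a moderate bound depending only on $z$.
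- The point $z_n$ is an end of $\gamma_n(r)$, and $T_n(r)$ lies strictly on the same side of the midpoint. By (8), $t=z_n$ maximizes $e_n(r)(t-r_n)$ over the closed cell.

By (7), $\Psi_0(r)+E(r)\le\Psi_0(z)+\eta_z$ for all such $r$, with $\eta_z$ moderate. Cover $K$ by finitely many of these neighborhoods, and let $\Lambda$ be the largest value of $\Psi_0$ at their centers. Since $T(K)\subset K$, there is a moderate $\eta_1$ with

$$\Psi_0(r)+E(r)\le\Lambda+\eta_1\qquad(r\in K). \tag{9}$$

Let $K_1$ be the set of $r\in K$ for which $\Lambda-\Psi_0(r)$ is moderate. It contains one of the centers. Take $r\in K_1$ and suppose $e_n(r)$ is not moderate. Then $r_n$ is the end of the cell toward which $e_n(r)$ points, by (9), and so is $T_n(r)$, by (8).

Fixing all such coordinates defines a closed face $F(r)$ of $D(r)$, possibly all of $D(r)$, that contains $[r,T(r)]$. By (7), $\Lambda-\Psi_0$ has a moderate upper bound on $F(r)$. Together with (9), this shows that

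$$K_1=K\cap\bigcup_{r\in K_1}F(r).$$

There are only finitely many faces. Hence $K_1$ is compact and stable, so $K_1=K$, and the upper bounds can be taken uniform. We conclude that there is an element

$$\eta=k\{V_{\gamma_0}(t_2)-V_{\gamma_0}(t_1)\}>0 \tag{10}$$

such that $|\Psi_0-\Lambda|\le\eta$ and $E\le\eta$ on $K$. We have also shown that $e_n(r)$ is moderate whenever $r\in K$ and $T_n(r)\ne r_n$.

*Step 3: passage to real numbers.* Let $\gamma=(a,b)$ be a cell of coordinate $n$, and let $c_\gamma<t<b$. The set $K\cap\{r_n\le t\}$ is a nonempty proper compact subset of $K$, so it is not stable. Some $r\in K$ therefore has $r_n\le t<T_n(r)$. Then $\gamma_n(r)=\gamma$, and

$$V_\gamma(t)(b-t)\le e_n(r)(b-r_n)\le\eta.$$

A symmetric bound holds for $a<t<c_\gamma$. Every moderate element is thus bounded by a real multiple of $\eta$, and we may define the real numbers

$$\psi(r)=\operatorname{st}\frac{\Psi_0(r)-\Lambda}{\eta},\qquad y_\gamma(t)=\operatorname{st}\frac{V_\gamma(t)}{\eta},\qquad \sigma_n(r)=\operatorname{st}\frac{e_n(r)}{\eta},$$

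the last only when $T_n(r)\ne r_n$. Each $y_\gamma$ is nondecreasing and vanishes at $c_\gamma$.

The function $\psi$ is upper semicontinuous on $K$. To see this, let $r^j\to r$. Pass to a subsequence on which $D(r^j)$ and the signs of the $e_n(r^j)$ are constant, and apply (7) at $r^j$ with $z=r$. Consider a coordinate with $e_n(r^j)\ge0$ and upper cell end $b$. If $r_n=b$, its term is nonnegative. Otherwise, for large $j$, its term is at least $-\eta|r_n-r_n^j|/(b-r_n^j)$, and the real factor tends to zero. Negative $e_n(r^j)$ are treated in the same way. Hence $\psi(r)\ge\limsup\psi(r^j)$.

*Step 4: a potential.* For each cell, define the lower semicontinuous function

$$\phi_\gamma(r)=\int_{c_\gamma}^{\pi_\gamma(r)}y_\gamma(t)\,dt\ \in[0,\infty].$$

Let $S(r)=\{\gamma:\phi_\gamma(r)=\infty\}$. Choose an inclusion-minimal set $S$ among the $S(r)$, $r\in K$, and put

$$W=\psi-\sum_{\gamma\notin S}\phi_\gamma .$$

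This function is upper semicontinuous on $K$ and finite somewhere. Its maximizers form a nonempty compact set $K_2$, and $S(r)=S$ on $K_2$ by minimality of $S$.

Take $r\in K_2$ with $T_n(r)\ne r_n$, and write $\gamma=\gamma_n(r)$. Replacing $r_n$ by $T_n(r)$ gives a point of $K$ at which $\phi_\gamma$ is finite. Indeed, either $T_n(r)$ lies in the open cell, or (8) bounds $y_\gamma$ near that end by $|\sigma_n(r)|$. The replacement changes no other $\phi$. Minimality of $S$ therefore gives $\gamma\notin S$.

For $r\in K_2$ and $z\in[r,T(r)]$, relations (7) and (8) now yield

$$W(z)-W(r)\ \ge\sum_{n:\,T_n(r)\ne r_n}\int_{r_n}^{z_n}\{\sigma_n(r)-y_{\gamma_n(r)}(t)\}\,dt,$$

and every integral is nonnegative. So $K_2$ is stable, $K_2=K$, and all these integrals vanish.

By monotonicity, $y_{\gamma_n(r)}$ is constant on the open interval between $r_n$ and $T_n(r)$, for every $r\in K$. These intervals cover the cells. Each $y_\gamma$ is thus locally constant, and hence constant. But (10) gives $y_{\gamma_0}(t_2)-y_{\gamma_0}(t_1)=1/k$, a contradiction. $\square$

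## C Stability and convergence

**Proof of Proposition 2:** Suppose no constant works. After rescaling the $p$'s, there is for each positive integer $j$ a pair of finite sequences $(u^{j,\nu},p^{j,\nu})$ satisfying (i) and (ii), with

$$\max_\nu\|p^{j,\nu}\|_\infty=1,\qquad\|p^{j,0}\|_\infty<1/j.$$

By (i), the sets of values of $u_n^{j,\nu}$ belonging to successive distinct values of $p_n^{j,\nu}$ are strictly ordered. Interpolate linearly across the gaps between these sets, and extend with slope one at both ends. This gives a strictly increasing real function $U_n^j$ with $U_n^j(t)\le u_n^{j,\nu}$ for $t<p_n^{j,\nu}$ and $U_n^j(t)\ge u_n^{j,\nu}$ for $t>p_n^{j,\nu}$.

For $r\in Q$, put $\Psi^j(r)=\max_\nu r'u^{j,\nu}$. If $r\ne0$, let $\nu_j(r)$ be the *first* maximizing index. Let $\nu_j(0)$ be an index at which $\|p^{j,\nu}\|_\infty=1$. In both cases $u^{j,\nu_j(r)}$ is a subgradient of $\Psi^j$ at $r$.

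Fix a free ultrafilter on the positive integers, and let $\mathbb F$ be the ordered field of real sequences modulo this ultrafilter. The sequences $\Psi^j(r)$, $u^{j,\nu_j(r)}$ and $U_n^j(t)$ define $\Psi(r)$, $u(r)$ and $U_n(t)$. Let $T(r)\in Q$ be the limit of $p^{j,\nu_j(r)}$ along the ultrafilter. The hypotheses of the Lemma hold, so $T(r)=r$ for some $r$.

Since $\|T(0)\|_\infty=1$, we have $r\ne0$. Since $p^{j,0}\to0$, we have $\nu_j(r)\ge1$ for all $j$ in a set of the ultrafilter. As $\mathcal L$ is finite, a single subspace $L$ serves in (ii) at step $\nu_j(r)$ for all $j$ in a smaller such set. Taking the limit gives $r\perp L$. For these $j$,

$$r'u^{j,\nu_j(r)}=r'u^{j,\nu_j(r)-1},$$

which contradicts the choice of the first maximizing index. $\square$

**Proof of Theorem 1:** By (L), the chain rule and (3), there are vectors $q^\tau$ with

$$q_i^\tau\in\partial g_i((Ax^\tau)_i),\qquad A'q^\tau+B'w^\tau=0. \tag{11}$$

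Let $B_J$ consist of the rows of $B$ indexed by $J$. For $\nu\le\tau\le\mu$ and $\epsilon>0$, define

$$p^\tau=\big(A(x^\tau-x^\nu),\ v_J^\tau-B_Jx^\nu\big),$$

$$u^\tau=\big(q^\tau-\epsilon A(A'A)^{-1}B_J'v_J^\tau,\ w_J^\tau+\epsilon v_J^\tau\big).$$

In the second group of coordinates, (i) holds because $\partial h_k$ is monotone and $\epsilon>0$. In the first group it holds at $\epsilon=0$ by strict convexity of $g_i$. Only finitely many strict inequalities are involved, so it persists for small $\epsilon>0$.

For $I\subset J$, let

$$L_I=\{(\alpha,\beta):A'\alpha+B_J'\beta=0,\ \beta_k=0\text{ for }k\notin I\}.$$

With $I=I^\tau$, we have $u^{\tau+1}-u^\tau\in L_I$. Also $v_k^{\tau+1}=(Bx^{\tau+1})_k$ for $k\in I$. The inner product of $p^{\tau+1}$ with $(\alpha,\beta)\in L_I$ is therefore $(A'\alpha+B_J'\beta)'(x^{\tau+1}-x^\nu)=0$, which proves (ii).

Proposition 2 bounds $\|p^\mu\|_\infty$ by a multiple of $\|p^\nu\|_\infty=\|v_J^\nu-B_Jx^\nu\|_\infty$. The multiple depends only on $A$, $B$ and $J$, and there are finitely many sets $J$. Since $A$ is injective and $v$ does not change outside $J$, (4) follows. $\square$

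**Proof of Theorem 2(a):** By Theorem 1, $(x^\nu,v^\nu)$ is bounded.

We first show that $x^{\nu+1}-x^\nu\to0$. Feasibility and weak duality bound $f$ below, so $f(w^\nu)-f(w^{\nu+1})\to0$. Put $a^\nu=Ax^\nu$. Applying (6) with $w=w^{\nu+1}$ and $z=w^\nu$, and using (11), gives

$$f(w^\nu)-f(w^{\nu+1})\ge\sum_i\big\{g_i(a_i^{\nu+1})-g_i(a_i^\nu)-q_i^\nu(a_i^{\nu+1}-a_i^\nu)\big\}.$$

Each summand is nonnegative and so tends to zero. Suppose that $a_i^\nu\to\alpha$ and $a_i^{\nu+1}\to\beta>\alpha$ along a subsequence. Choose $\alpha<t_1<t_2<\beta$ and subgradients $\sigma_1<\sigma_2$ of $g_i$ at $t_1,t_2$. The $i$th summand is eventually at least $(\sigma_2-\sigma_1)(a_i^{\nu+1}-t_2)$, which has a positive limit. The case $\beta<\alpha$ is symmetric. Hence $a^{\nu+1}-a^\nu\to0$, and injectivity of $A$ gives the claim.

Next choose a cluster point $(x,v)$ for which $J=\{k:v_k=(Bx)_k\}$ is as large as possible, and let $(x^{\nu_j},v^{\nu_j})\to(x,v)$. Suppose $J$ omits some coordinate. Let $\mu_j\ge\nu_j$ be the first time at which $I^{\mu_j}\not\subset J$. By (4), $(x^{\mu_j},v^{\mu_j})\to(x,v)$, and therefore $x^{\mu_j+1}\to x$. Pass to a subsequence on which $I^{\mu_j}$ is a fixed block $I$. Then $v_k^{\mu_j+1}\to(Bx)_k$ for all $k\in I\cup J$, contradicting the choice of $J$.

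Thus $v=Bx$, and the residual tends to zero along $\nu_j$. A second use of (4) shows that the whole sequence converges to $(x,Bx)$.

It remains to prove optimality, although the multipliers may be unbounded when $h$ is not finite. Let $\Phi=\sum_l\Phi_l$ be the separable function whose terms are the $g_i$ and the $h_k$. Put

$$y^\nu=(Ax^\nu,v^\nu)\to y=(Ax,Bx),\qquad m^\nu=(q^\nu,w^\nu)\in\partial\Phi(y^\nu).$$

For any feasible $\xi$, let $\delta=(A\xi,B\xi)-y$. By (11), $\delta'm^\nu=0$.

Fix $0<\theta<1$. If $\delta_l\ne0$, then $y_l+\theta\delta_l$ is interior to the domain of $\Phi_l$. Choose a subgradient $\sigma_l$ there. Monotonicity gives $\delta_l(\sigma_l-m_l^\nu)\ge0$ for large $\nu$, so $\sum_{\delta_l\ne0}\sigma_l\delta_l\ge0$. It follows that $\Phi(y+\delta)\ge\Phi(y+\theta\delta)$. Letting $\theta\downarrow0$ and using lower semicontinuity gives $\Phi(y+\delta)\ge\Phi(y)$.

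Hence $x$ solves (1), and it is the only solution by strict convexity. Letting $\mu\to\infty$ in (4) proves (5).

If $h$ is finite, then $w^\nu$ is bounded by Appendix A. Subdifferentials have closed graphs, so any cluster point $z$ satisfies $-B'z\in\partial g(x)$ and $z\in\partial h(Bx)$. It therefore solves (2). $\square$

**Proof of Theorem 2(b):** The run lies in a compact level set of $f$. Since $\Omega_{g^*}$ is open, every point of this set is admissible, and $x(w)=\nabla g^*(-B'w)$ is continuous on it. A closed convex function of one variable is continuous relative to its domain, so $f$ is continuous on $\Omega_f$. All cluster points therefore have the value $f_\infty=\lim f(w^\nu)$.

Let $w^{\nu_j}\to w$, and put $J=\{k:w_k\in\partial h_k((Bx(w))_k)\}$. Suppose $J$ omits some coordinate. Let $\mu_j\ge\nu_j$ be the first time at which $I^{\mu_j}\not\subset J$. Along a subsequence, $w^{\mu_j}\to z$ and a fixed $k\notin J$ belongs to every $I^{\mu_j}$.

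The points $z$ and $w$ agree outside $J$ and have the same value of $f$, so (6) gives $x(z)=x(w)$. Coordinate $k$ therefore violates its optimality condition at $z$. Replacing $z_k$ by a suitable number $t$ gives a value below $f_\infty$. By continuity, the same is true of $w^{\mu_j}$ with its $k$th coordinate replaced by $t$, for large $j$. Then $f(w^{\mu_j+1})<f_\infty$, which is impossible.

Every cluster point $w$ thus satisfies all the optimality conditions. It solves (2), and $x(w)$ solves (1). By the Fenchel equality, any solution of (1) lies in $\partial g^*(-B'w)=\{x(w)\}$. The solution is therefore unique, and $x^\nu$ converges to it. $\square$

## D Proof of Proposition 1

Indices are taken modulo 3. For $u\in(0,\infty)^3$, put

$$t_i=u_i+\tfrac12u_{i-1},\qquad G_i(u)=t_i+\frac18\Big(u_{i-1}+\frac{t_i^6}{u_{i-1}}\Big)-\sqrt{u_{i+1}},$$

and define

$$G(u)=\max_{p\ge0,\ \sum p_i=1}\Big\{\sum_ip_iG_i(u)+\tfrac18(1-\|p\|_2^2)(u_1+u_2+u_3)\Big\}.$$

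Each $G_i$ is convex, and so is $G$. The maximizer $p$ is unique, so $G$ is differentiable. The optimality condition at a vertex of the simplex shows that

$$G(u)=G_i(u)\quad\text{if}\quad G_i(u)-G_l(u)\ge\tfrac14(u_1+u_2+u_3)\ \text{ for both }l\ne i. \tag{12}$$

Set $G(0)=0$, and set $G=\infty$ at all other points outside the open octant. Every nonzero boundary point has $u_{i-1}=0<u_i$ for some $i$, so $G\ge G_i$ tends to infinity there. Also $G(u)\ge-\sqrt{u_1+u_2+u_3}$, and $G(t,t,t)=-\sqrt t+O(t)$ as $t\downarrow0$. Thus $G$ is closed and convex and has no subgradient on the boundary. It is therefore essentially smooth.

Since $t_i^6/u_{i-1}\ge t_i^5/2$, the function $G$ grows superlinearly. Hence $g=G^*$ is finite and strictly convex (Rockafellar, 1970, Cor. 13.3.1 and Thm. 26.3).

Let $(Bx)_i=x_{i-1}-x_i/2$, which defines an invertible matrix, and write $u=-B'w$. Changing $w_i$ moves $u$ along the line on which $t_i$ and $u_{i+1}$ are fixed. Say that $u$ has *type* $(i,\rho)$ if

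$$t_i=\rho,\qquad u_{i-1}=\rho^3,\qquad \rho^3\le u_{i+1}\le8\rho^3.$$

At such a point, uniformly for small $\rho>0$,

$$G_i=\rho+O(\rho^{3/2}),\qquad G_{i+1}=\tfrac58\rho+O(\rho^{3/2}),\qquad G_{i-1}<0.$$

By (12), $G=G_i$ in a neighborhood of the point. The function $s\mapsto s+\rho^6/s$ has a strict minimum at $s=\rho^3$. So the point is the unique minimizer of $G$ on its $i$th line. Moreover $w=O(\rho)$, so the constraint $\|w\|_\infty\le1$ imposed by $h^*$ is inactive.

Starting from a point of type $(i,\rho)$, the $(i+1)$st line has

$$t_{i+1}=\tilde\rho:=u_{i+1}+\rho/2-\rho^3/4\in[\rho/2,\,2\rho/3]$$

and $u_{i+2}=\rho^3\in[\tilde\rho^3,8\tilde\rho^3]$. This line contains a point of type $(i+1,\tilde\rho)$, which must be the next iterate.

Cyclic IDM started at such a point, with $\rho$ small, therefore has $w^\nu\to0$. At a point of type $(i,\rho)$, the primal coordinate $x_{i+1}$ equals $-1/(2\sqrt{u_{i+1}})$, so $\|x^\nu\|\to\infty$. The limit $w=0$ does not solve (2), because $G(t,t,t)<0$ for small $t>0$.

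Finally, the objective of (1) is strictly convex and at least $g(x)+x'B'w^0$. This lower bound is coercive because $-B'w^0\in\operatorname{int}\Omega_G$. Hence (1) has a unique solution. $\square$
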